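# Asymptotically Optimal Mixed Precision Solution of Continuous-Time Algebraic Riccati Equations with a Symmetric Stable Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many high precision products with the system matrix are needed to solve a continuous-time algebraic Riccati equation when all computations with an approximation of that matrix are free. Suppose that the matrix is symmetric negative definite with condition number at most $\kappa$, that the number of inputs and the number $p$ of outputs are fixed, and that the approximation is spectrally equivalent with constant $\gamma$. For normalized data, the worst-case number of products needed for accuracy $\varepsilon$ is asymptotic to
$$\frac{p\,\log\kappa\,\log^2(1/\varepsilon)}{2\pi^2\log(1/\theta)},\qquad \theta=\frac{\sqrt\gamma-1}{\sqrt\gamma+1},$$
as $\kappa\to\infty$ with $\gamma\log(1/\varepsilon)=\kappa^{o(1)}$ and $\kappa/\theta=\varepsilon^{-o(1)}$. The lower bound holds for all adaptive randomized algorithms in sufficiently large dimension. The upper bound is attained by an ADI-based projection method with relaxed inner solves. For general Riccati equations, we give a mixed precision Newton refinement framework. Under a smallness condition on the low precision errors and from a sufficiently accurate start, it uses at most $\log\det(I+X/\varepsilon)$ high precision products divided by a logarithmic measure of the low precision accuracy. The leading constant of this bound is optimal in the worst case.

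## 1. Introduction

Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{p\times n}$, with $m,p\ll n$. This paper concerns the continuous-time algebraic Riccati equation (CARE)
$$\mathcal R(X):=A^TX+XA-XBB^TX+C^TC=0. \tag{1.1}$$
We assume stabilizability and detectability, and write $X\succeq0$ for the stabilizing solution.

Large equations of this type are commonly solved by Newton-ADI [4], RADI [2] or rational Krylov projection [15]. Each method solves a sequence of shifted linear systems, often by a preconditioned iteration. For Lyapunov equations with symmetric $A$, the number of shifts is controlled by Zolotarev numbers [1, 11]. Kürschner and Freitag [9] showed that the inner tolerances can be relaxed as the outer iteration converges.

Mixed precision methods move most of this work to a cheap approximation of $A$. Benner et al. [3] introduced such a method for CAREs, and the Lyapunov case is treated in [6, 12]. Zhang and Zhou [17] analyze a Newton refinement framework with low precision inner solves and high precision residuals. Their cost estimate depends on the inner solver and on unspecified ranks and iteration counts.

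These works do not determine how much high precision work is unavoidable. Without preconditioning, one Krylov space serves all shifts. With a preconditioner, the usual methods pay separately for each shift or each column of the solution factor. It is conceivable that block iterations, recycling or randomization could share this work. Lower bounds for a single linear system [8, 10] do not decide the matter, since they grow only linearly in $\log(1/\varepsilon)$. We know of no earlier lower bound that multiplies the rank of the solution by the cost of a preconditioned solve.

The contributions are the following.

- **An exact asymptotic complexity.** For symmetric negative definite $A$, fixed $m,p$, and the parameter range in the abstract, Theorem 4.2 determines the optimal number of high precision products, including its constant. This number is half the Zolotarev rank bound times the cost of one preconditioned conjugate gradient (PCG) solve.

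- **A lower bound for all algorithms.** The lower half of that theorem allows unlimited exact computation with the approximate matrix. It therefore covers every inner solver and preconditioner built from that matrix. It holds already for Lyapunov equations with a rank-one constant term.

- **A Newton framework for general CAREs.** We change the residual evaluation in [17] so that high precision products are selected and reused. Theorem 3.2 bounds their number by a log-determinant of $X$, under local convergence hypotheses and without symmetry or stability of $A$. Corollary 4.8 shows that its leading constant is optimal.

Only products with $A$ are counted. As is usual in matrix-vector lower bounds, the hard matrices are dense and of large dimension.

Section 2 describes the cost model and the framework. Section 3 contains the rounding error analysis. Section 4 proves the complexity theorem, and Section 5 draws conclusions.

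## 2. The Mixed Precision Refinement Framework

Throughout, $\|\cdot\|$ is the spectral norm or the operator norm it induces, and logarithms are natural.

An algorithm receives $B$, $C$ and an approximation of $A$. It learns more about $A$ only by requesting $Av$ or $A^Tv$ for real vectors $v$ of its choice. Each request is answered exactly and is called an *accurate product*. All other operations are uncharged.

The framework of [17] applies $A^T$ in high precision to the whole solution factor at every step. Framework 2.1 instead keeps a matrix $V$ with orthonormal columns, together with the accurate product $A^TV$. The part of the iterate outside the range of $V$ is kept small, so it can be multiplied in low precision. Assigning low precision to small singular values is the principle of mixed precision low-rank approximation [7].

Write
$$\mathcal L_k(Y)=(A-BB^TX_k)^TY+Y(A-BB^TX_k),$$
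and let $\mathcal L$ be the same operator at $X$. The symbol $\mathrm{fl}_s$ denotes evaluation in low precision.

**Framework 2.1 (Newton refinement with stored accurate products).**

*Input:* a symmetric $X_0$, a bound $e_0\ge\|X_0-X\|$, a tolerance $\varepsilon$, and $\rho,\beta\in(0,1)$.

Start with $V$ empty and put $e_k=\beta^ke_0$. For $k=0,1,\dots$, while $e_k>\varepsilon$:

1. Append to $V$ the left singular vectors of $(I-VV^T)X_k$ whose singular values exceed $\tau_k=\beta e_k/(20\rho)$. Request $A^Tv$ for each new column $v$.
2. With the enlarged $V$, form
$$G_k=(A^TV)V^TX_k+\mathrm{fl}_s\big(A^T(I-VV^T)X_k\big),\qquad \widehat R_k=G_k+G_k^T-X_kBB^TX_k+C^TC .$$
3. Solve $\mathcal L_k(Y_k)=-\widehat R_k$ in low precision for a symmetric $Y_k$.
4. Obtain $X_{k+1}$ from $X_k+Y_k$ by setting all eigenvalues not exceeding $e_{k+1}/2$ to zero.

*Output:* the last iterate.

Residuals and iterates can be kept in the factored forms of [17].

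## 3. Rounding Error Analysis

**Assumption 3.1.** The low precision product in Step 2 has error at most $\delta\|(I-VV^T)X_k\|$. The inner solver satisfies $\|\mathcal L_k(Y_k)+\widehat R_k\|\le\delta\|Y_k\|$. All other operations are exact.

Here $\delta$ is the low precision unit roundoff multiplied by norms of the data and a solver- and dimension-dependent constant. The solver condition is a spectral norm version of the one in [6, 17]. Their additional term proportional to $\|\widehat R_k\|$ can be absorbed into $\delta$.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds and that*
$$\delta\|\mathcal L^{-1}\|\le\rho<\beta/40,\qquad \|\mathcal L^{-1}\|\,\|B\|^2e_0\le\beta/20 .$$
*Then $\|X_k-X\|\le e_k$ for all iterates. For $k\ge1$, the matrix $X_k$ is positive semidefinite, and its rank is at most the number of eigenvalues of $X$ above $e_k/4$. The total number of accurate products is at most*
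$$\frac{\log\det(I+X/\varepsilon)}{\log\big(\beta/(40\rho)\big)} . \tag{3.1}$$

*Proof.* Suppose that $E=X_k-X$ has norm at most $e_k$, and put $E'=E+Y_k$. Since $\mathcal R(X_k)=\mathcal L_k(E)+EBB^TE$,
$$\mathcal L_k(E')=\big(\mathcal L_k(Y_k)+\widehat R_k\big)+\big(\mathcal R(X_k)-\widehat R_k\big)-EBB^TE .$$
The second term has norm at most $2\delta\tau_k$. Also $\|\mathcal L-\mathcal L_k\|\le2\|B\|^2e_k$. Hence
$$\|E'\|\le\rho(\|E'\|+e_k)+2\rho\tau_k+\tfrac{\beta}{20}e_k+\tfrac{\beta}{10}\|E'\|\le\tfrac18\|E'\|+\tfrac7{40}e_{k+1},$$
so $\|E'\|\le e_{k+1}/5$. The eigenvalues removed in Step 4 therefore have modulus at most $e_{k+1}/2$. This proves the error bound, and Weyl's inequality gives the rank bound.

To count products, put $M=(I-VV^T)X$ and $\Psi=\det(I+\varepsilon^{-2}M^TM)$. When a block $V_+$ is appended, $M^TM$ becomes $M^TM-M^TV_+V_+^TM$. By Sylvester's determinant identity, $\Psi$ is multiplied by
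$$\det\big(V_+^T(I+\varepsilon^{-2}MM^T)^{-1}V_+\big).$$
Step 1 gives $V_+=(M+D)Z$ with $\|D\|\le e_k$ and $\|Z\|\le1/\tau_k$. Therefore
$$\|(I+\varepsilon^{-2}MM^T)^{-1/2}V_+\|\le(\varepsilon+e_k)/\tau_k\le40\rho/\beta .$$
Each new column thus multiplies $\Psi$ by at most $(40\rho/\beta)^2$. Initially $\Psi=\det(I+X^2/\varepsilon^2)\le\det(I+X/\varepsilon)^2$, and always $\Psi\ge1$. This gives (3.1). ∎

The counting argument is related to the elliptical potential lemma of online learning [18]. Roughly, (3.1) charges each eigenvalue of $X$ for the number of its digits above $\varepsilon$, and each product supplies as many digits as one low precision solve.

## 4. Complexity Analysis

In this section $A=-S$, where $S$ is symmetric.

**Assumption 4.1.** The data satisfy
$$\kappa^{-1}I\preceq S\preceq I,\qquad \widehat S\preceq S\preceq\gamma\widehat S,\qquad \|B\|\le1,\quad\|C\|\le1,$$
with $\kappa\ge2$ and $\gamma>1$. The algorithm knows $\widehat S,B,C,\kappa,\gamma$.

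Let $T(\kappa,\gamma,\varepsilon)$ be the least $T$ for which some algorithm, on every such problem of every dimension, uses at most $T$ accurate products and returns $\widetilde X$ with $\|\widetilde X-X\|\le\varepsilon$ with probability at least $2/3$. Put
$$L=\log\frac1\varepsilon,\qquad\theta=\frac{\sqrt\gamma-1}{\sqrt\gamma+1},\qquad\Phi=\frac{p\,L^2\log\kappa}{2\pi^2\log(1/\theta)} .$$

**Theorem 4.2.** *Fix $m,p\ge1$. Let $\kappa\to\infty$, with $\gamma$ and $\varepsilon$ varying so that*
$$\log(\kappa/\theta)=o(L), \tag{4.1}$$
$$\log(\gamma L)=o(\log\kappa). \tag{4.2}$$
*Then $T(\kappa,\gamma,\varepsilon)=(1+o(1))\Phi$. The upper bound is attained deterministically and needs only (4.1). The lower bound remains true if $B$ is prescribed arbitrarily in each dimension with $\|B\|\le1$, and in particular if $B=0$.*

For example, $\gamma$ may be any constant and $L=\log^2\kappa$. Restrictions of both kinds are necessary. If $\theta$ is much smaller than $\varepsilon$, no accurate product is needed. If $L$ is very large, unpreconditioned Krylov projection is cheaper, since for $B=0$ it needs $O(p\sqrt\kappa\,L)$ products [16].

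### 4.1. Preliminaries

For shifts $s_j$ with positive real parts, let
$$\Theta_k(\lambda)=\prod_{j\le k}\frac{\lambda-s_j}{\lambda+\bar s_j}.$$
We call such a function a *shift product*. We use the following form of Zolotarev's result [1, §3]. For $0<x_0<x_1$ and every $k$, there are shifts in $[x_0,x_1]$ with
$$\max_{[x_0,x_1]}|\Theta_k|^2\le4\exp\big(-\pi^2k/\log(4x_1/x_0)\big). \tag{4.3}$$

Suppose that $SY+YF=G_0C_0$ and that the matrices $F+\bar s_jI$ are invertible. Define
$$G_j=G_{j-1}-2(\operatorname{Re}s_j)(S+s_jI)^{-1}G_{j-1}=\Theta_j(S)^*G_0 .$$
Each map $G_{j-1}\mapsto G_j$ is a contraction. Iterating the identity
$$(S+sI)Y(F+\bar sI)-(S-\bar sI)Y(F-sI)=2(\operatorname{Re}s)(SY+YF)$$
gives the factored ADI formula [5]
$$Y=\sum_{j=1}^k(G_{j-1}-G_j)\,C_0\,\Theta_{j-1}(F)(F+\bar s_jI)^{-1}+\Theta_k(S)^*\,Y\,\Theta_k(F). \tag{4.4}$$

Let $W$ solve $SW+WS=C^TC$. If the spectrum of $S$ lies in $[x_0,x_1]$, then (4.3) and (4.4) bound the eigenvalues of $W$, in decreasing order, by
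$$\lambda_{pk+1}(W)\le4\|W\|\exp\big(-\pi^2k/\log(4x_1/x_0)\big). \tag{4.5}$$

From now on $K=B^TX$ and $F=S+BK$, so that (1.1) reads $SX+XF=C^TC$.

**Lemma 4.3.** *Under Assumption 4.1 the following hold.*

(a) $W/(1+\kappa^2)\preceq X\preceq W\preceq\kappa I/2$.

(b) $\|\mathcal L^{-1}\|\le4\kappa^3$. *If $0\preceq X'\preceq\kappa I$ and $\|\mathcal R(X')\|\le1/(2\kappa^2)$, then $\|X'-X\|\le4\kappa^3\|\mathcal R(X')\|$.*

(c) *Every shift product satisfies $\|\Theta(F)\|\le2\kappa$. The eigenvalues of $F$ have real part at least $1/(8\kappa^3)$, and $\|(F-\lambda I)^{-1}\|\le\kappa^{O(1)}/(1+|\lambda|)$ for $\operatorname{Re}\lambda\le0$.*

(d) *Let $V$ have orthonormal columns, with $t=\|(I-VV^T)X\|\le1/(12\kappa^3)$. The stabilizing solution $X_V$ of the CARE with data $(V^TAV,V^TB,CV)$ satisfies $\|VX_VV^T-X\|\le26\kappa^4t$.*

*Proof.* (a) The upper bounds follow from $S(W-X)+(W-X)S=K^TK$ and $S\succeq I/\kappa$. For the lower bound, let $x(t)=e^{-tF}v$. Then
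$$v^TXv=\|Cx\|_{L^2}^2+\|Kx\|_{L^2}^2,\qquad Ce^{-tS}v=Cx+(Ce^{-tS}B)*Kx .$$
The convolution operator has norm at most $\kappa$, so the Cauchy–Schwarz inequality gives the claim.

(b) Put $F'=S+BB^TX'$ and $H=X'+I/\kappa$. Expansion gives
$$F'^TH+HF'=C^TC+HBB^TH+\frac{2S}{\kappa}-\frac{BB^T}{\kappa^2}-\mathcal R(X')\succeq\frac{I}{2\kappa^2}. \tag{4.6}$$
Thus $\int_0^\infty\|e^{-tF'}v\|^2dt\le4\kappa^3\|v\|^2$, and the same holds for $F$. Both claims follow from the integral formula for Sylvester equations, since $F^T(X'-X)+(X'-X)F'=-\mathcal R(X')$.

(c) Take $X'=X$ in (4.6). In the inner product defined by $H$, the numerical range of $F$ has real part at least $1/(8\kappa^3)$. In this inner product each factor of $\Theta(F)$ is a contraction, and the resolvent has norm at most $8\kappa^3$ for $\operatorname{Re}\lambda\le0$. Now use $\|H\|\|H^{-1}\|\le2\kappa^2$ and $\|F\|\le2\kappa$.

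(d) We have $\|VV^TXVV^T-X\|\le2t$. Hence $V^TXV$ has residual at most $6\kappa t$ in the projected equation. That equation obeys the same bounds on $S,B,C$, so (b) applies. ∎

### 4.2. The upper bound

**Lemma 4.4.** *Let $\operatorname{Re}s>0$ and $0<t<1$. If $s$ and $g$ are real, then $(S+sI)^{-1}g$ can be computed with error at most $t\|g\|$ using*
$$1+\frac{\log(1/t)+O(\log\kappa)}{\log(1/\theta)}$$
*accurate products. For complex $s$ and $g$, a constant multiple of this number suffices.*

*Proof.* In the real case use PCG with preconditioner $\widehat S+sI$. After $k$ steps its relative energy norm error is at most $2\theta^k$.

In the complex case with $\gamma\le3/2$, use the stationary iteration preconditioned by $\widehat S+sI$. It contracts the $\widehat S$-norm of the error by $\gamma-1$, and $\log(1/\theta)\le4\log(1/(\gamma-1))$.

For $\gamma>3/2$, put $\psi=\frac12\arg s$ and iterate
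$$y\leftarrow y+e^{-i\psi}\cos\psi\,(S+|s|I)^{-1}\big(g-(S+sI)y\big).$$
For $\lambda>0$, the number $(\lambda+s)/(\lambda+|s|)$ lies on the chord from $1$ to $e^{2i\psi}$. The iteration therefore contracts the $(S+|s|I)$-norm of the error by $|\sin\psi|<0.71$. If the inverse is applied by PCG to relative accuracy $0.1$, the factor is at most $0.81$. Each such step costs $O(\sqrt\gamma)=O(1/\log(1/\theta))$ products. ∎

Real shifts make $\Theta(S)$ small. For the sharp constant, $\Theta(F)$ must be almost as small, although $F$ is nonsymmetric. We achieve this by adding a few eigenvalues of a projected closed-loop matrix, a choice of shifts also used in [15].

Fix $\phi\in(0,1/20)$. In this subsection, constants in $O(\cdot)$ may depend on $m,p,\phi$, but not on the number $a$ below.

**Lemma 4.5.** *Assume (4.1). Let $a$ be a sufficiently large constant and $\eta=\kappa^{-a}$. With $o(\Phi)$ accurate products one can find a list of*
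$$J=(2a/\pi^2+o(1))\log^2\kappa$$
*positive shifts, followed by $O(\log^2\kappa)$ further shifts closed under conjugation, whose shift product satisfies*
$$\|\Theta(S)\|\le\eta,\qquad\|\Theta(F)\|\le\eta^{1-12\phi}.$$
*All shifts have modulus at most $2\kappa$.*

*Proof.* **Step 1: a preliminary model.** By (4.3), choose $J$ shifts in $[1/(2\kappa),2]$ whose product $\Theta_Z$ has modulus at most $\eta$ on that interval. Starting from $G_0=[C^T,B]$, compute $G_1,\dots,G_J$ with errors at most $\eta$. Let $V$ be an orthonormal basis for $G_0$ and the computed blocks, and request $SV$. By Lemma 4.4 and (4.1), this costs $o(\Phi)$ products.

Apply (4.4) first to $X$. Then apply it to $Y_\lambda=(S-\lambda I)^{-1}B$ for imaginary $\lambda$, with $-\lambda I$ in place of $F$. This gives
$$\|(I-VV^T)X\|+\|(I-VV^T)Y_\lambda\|\le\kappa^{O(1)}\eta .$$
Let $S_V,B_V,K_V,F_V$ belong to the projected CARE. Lemma 4.3(d) gives $\|K_VV^T-K\|\le\kappa^{O(1)}\eta$. Moreover,
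$$Y_\lambda-V(S_V-\lambda I)^{-1}B_V=\big(I-V(S_V-\lambda I)^{-1}V^TS\big)(I-VV^T)Y_\lambda .$$
Define
$$d(\lambda)=\det\big(I+K(S-\lambda I)^{-1}B\big)=\frac{\det(F-\lambda I)}{\det(S-\lambda I)},$$
and define $d_V$ in the same way for the projected problem. It follows that
$$|d-d_V|\le\kappa^{O(1)}\eta\quad\text{on } i\mathbb R. \tag{4.7}$$

**Step 2: the additional shifts.** On the Riemann sphere let
$$\Omega_\psi=\{\lambda:\ |\lambda-x|>\psi x\text{ for all }x\in[1/\kappa,1]\}.$$
Its complement is compact and convex, so $\Omega_\psi$ is a Jordan domain.

For $\psi\in\{\phi,2\phi\}$, the closure of $\Omega_{2\psi}$ is covered by $O(\log\kappa)$ discs that have radius $O(1)$ in the hyperbolic metric of $\Omega_\psi$ and centers on the negative axis. To see this, rotate a point with $1/(4\kappa)\le|\lambda|\le4$ about the origin to the negative axis. Along this arc, the distance to $\partial\Omega_\psi$ is at least a constant times $\psi|\lambda|$, so the arc has bounded hyperbolic length. The segment $[-4,-1/(4\kappa)]$ has hyperbolic length $O(\log\kappa)$. The two remaining discs, about $0$ and $\infty$, have bounded hyperbolic diameter.

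For some $c=O(1)$ we have
$$|d_V|\le\kappa^c\ \text{ on }\Omega_\phi,\qquad|d_V|\ge\kappa^{-c}\ \text{ for }\operatorname{Re}\lambda\le0 .$$
The first bound uses $\|(S_V-\lambda I)^{-1}\|\le\kappa/\phi$. The second uses Lemma 4.3(c) and $1/d_V=\det(I-K_V(F_V-\lambda I)^{-1}B_V)$.

Map $\Omega_\phi$ conformally to the unit disc, sending the center of a covering disc to the origin. Jensen's formula shows that this covering disc contains $O(\log\kappa)$ zeros of $d_V$. Hence $d_V$ has $O(\log^2\kappa)$ zeros in $\Omega_{2\phi}$. These zeros are eigenvalues of $F_V$. Take them, with multiplicity, as the additional shifts. Call their shift product $\Theta_E$, and put $\Theta=\Theta_Z\Theta_E$. Then $\|\Theta(S)\|\le\eta$.

**Step 3: a bound for $h=\Theta_E/d_V$.** Factor $d_V=bg$ in $\Omega_{2\phi}$, where $b$ is the finite Blaschke product of that domain with the same zeros. Then $g$ has no zeros, $|g|\le\kappa^c$, and $|g|\ge\kappa^{-c}$ on the negative axis. Harnack's inequality for $\log(\kappa^c/|g|)$ gives $|g|\ge\kappa^{-O(1)}$ on $\overline{\Omega}_{4\phi}$.

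We have $|b|=1$ on $\partial\Omega_{2\phi}$ and $|b|\ge\kappa^{-2c}$ on $i\mathbb R$. By the maximum principle, $|\Theta_E/b|\le\kappa^{2c}$ between these two curves. Consequently $h$ is analytic, with $|h|\le\kappa^{O(1)}$, on $\overline\Omega_{4\phi}\cap\{\operatorname{Re}\lambda\ge0\}$.

**Step 4: a bound for $\Theta(F)$.** Cauchy's formula gives
$$\Theta(F)(I+F)^{-1}=\frac1{2\pi i}\int_{i\mathbb R}\frac{\Theta_Z(\lambda)h(\lambda)d_V(\lambda)}{1+\lambda}(F-\lambda I)^{-1}\,d\lambda .$$
By (4.7), replacing $d_V$ with $d$ changes the integral by at most $\kappa^{O(1)}\eta$.

Write the Sherman–Morrison–Woodbury formula using the adjugate of $I+K(S-\lambda I)^{-1}B$. It shows that $d(\lambda)(F-\lambda I)^{-1}$ is analytic in $\Omega_\phi$, with norm at most $\kappa^{O(1)}/(1+|\lambda|)$. We may therefore move the contour to $\partial\Omega_{4\phi}$, which has length $O(1)$.

Each point of this contour lies within $4\phi x$ of some $x\in[1/\kappa,1]$. In the disc $|\lambda-x|\le x/2$ we have $|\Theta_Z|\le1$, and on its real diameter $|\Theta_Z|\le\eta$. At the given point, the harmonic measure of the semicircle in the corresponding half-disc is at most $\frac4\pi\arctan(8\phi)\le11\phi$. The two-constants theorem gives $|\Theta_Z|\le\eta^{1-11\phi}$ on the contour.

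Thus $\|\Theta(F)\|\le\kappa^{O(1)}\eta^{1-11\phi}$. This is at most $\eta^{1-12\phi}$ when $a$ is large. ∎

*Proof of the upper bound in Theorem 4.2.* We use the shifts of Lemma 4.5 cyclically and relax the inner tolerances, following the principle of [9]. Put
$$\eta_F=\eta^{1-12\phi},\qquad\varepsilon'=\varepsilon^{1+\phi},\qquad\Lambda=\log\frac1{\eta\eta_F}=(2-12\phi)\,a\log\kappa .$$
Start from $G_0=C^T$ and run the cycles $k=0,\dots,k_*-1$, where $k_*=\lceil(1+\phi)L/\Lambda\rceil$. In cycle $k$, let each step add an error of at most $t_k=\varepsilon'\eta_F^{-k}$ to $G_j$. At the end of each cycle take the real part. This does not increase the error, because the exact block is real. Let $V$ be an orthonormal basis for the real and imaginary parts of all these blocks.

By (4.1), the total number of steps and every fixed power of $\kappa$ are $e^{o(L)}$. In cycle $k$, the accumulated error in $G_j$ is therefore at most $e^{o(L)}t_k$, while $\|\Theta_{j-1}(F)\|\le2\kappa\eta_F^k$. Formula (4.4) gives
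$$\|(I-VV^T)X\|\le e^{o(L)}\big(\varepsilon'+(\eta\eta_F)^{k_*}\big)\le e^{o(L)}\varepsilon'.$$
By Lemma 4.3(d), the projected solution has error at most $\varepsilon$ for large $\kappa$.

In cycle $k$ we have $t_k<\eta^k$, so the computed right-hand sides have norm at most $e^{o(L)}\eta^k$. By Lemma 4.4, each of the first $J$ steps of the cycle costs
$$p\,\frac{(1+\phi)L-k\Lambda+o(L)}{\log(1/\theta)}$$
products. Each additional shift costs a constant multiple of this. The products needed to form $SV$ are absorbed in the $o(L)$ term, since $\log(1/\theta)=o(L)$.

Summing over $k$ and adding the cost of Lemma 4.5 gives
$$p\big(J+O(\log^2\kappa)\big)\frac{(1+\phi)^2L^2}{2\Lambda\log(1/\theta)}+o(\Phi)=\frac{(1+\phi)^2}{1-6\phi}\big(1+O(1/a)+o(1)\big)\Phi .$$
Let first $a\to\infty$ and then $\phi\to0$. ∎

### 4.3. The lower bound

The proof has two parts. We first show that applying a certain rational function of an unknown orthogonal matrix to many vectors admits no savings from sharing products. We then place those vectors inside the eigenvectors of $S$.

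For a matrix $M$ with $q$ columns, let $\operatorname{vol}M=\det(M^TM)^{1/2}$. For $0<\vartheta<1$ and an orthogonal $U\in\mathbb R^{N\times N}$, define the orthogonal matrix
$$Q(U)=(U-\vartheta I)(I-\vartheta U)^{-1}.$$
Let $E$ consist of the first $q$ columns of $I_N$. Conditioning a rotationally invariant matrix on previous answers, as we do next, is a standard device in query lower bounds [13].

**Lemma 4.6.** *Fix $\vartheta,q,T$, and let $U$ be Haar distributed. Suppose that a deterministic adaptive procedure makes $T$ products with $U$ and $T$ products with $U^T$. There is a Haar distributed $U'$, coupled to $U$, that gives the same answers and satisfies*
$$\operatorname{vol}\big((Q(U)-Q(U'))E\big)\ge(1-\vartheta)^q\,\vartheta^T$$
*with probability tending to one as $N\to\infty$, uniformly over procedures.*

*Proof.* At each stage $U$ is known on a subspace $\mathcal V$, with orthogonal projector $P$. Conditionally on the answers, $U$ is uniform among the orthogonal matrices with that restriction.

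We may assume that each query is new. Thus it asks either for $w=Uv$ with a unit vector $v\perp\mathcal V$, or for $v=U^Tw$ with a unit vector $w\perp U\mathcal V$. In both cases $P$ becomes $P_+=P+vv^T$.

Let $\mathcal K$ be spanned by the range of $E$, by $\mathcal V$, by $U\mathcal V$ and by the query vector. The answer is uniform on the unit sphere of a space of dimension at least $N-2T$. Its projection onto $\mathcal K$ therefore has expected squared norm at most $(q+4T+1)/(N-2T)$. With probability tending to one, all these projections are $o(1)$. We work on this event, and $o(1)$ in this proof refers to $N\to\infty$.

Put
$$R=(I-\vartheta UP)^{-1},\qquad M=(I-P)RE .$$
Then $\|R\|\le1/(1-\vartheta)$, and the columns of $RE$ and $M$ lie in $\mathcal K$. A query changes these matrices to
$$R_+=R+\vartheta R_+wv^TR,\qquad M_+=(I-vv^T)M+\vartheta(I-P_+)R_+w\,v^TM .$$

For a query to $U^T$ we have $v^TM=o(1)$, so $M_+=M+o(1)$.

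For a query to $U$ we have $P_+w=o(1)$ and $w^TM=o(1)$. Hence $(I-P_+)R_+w=w+o(1)$, and
$$M_+^TM_+=M^T\big(I-(1-\vartheta^2)vv^T\big)M+o(1).$$
It follows that $\operatorname{vol}M_+\ge\vartheta\operatorname{vol}M-o(1)$. Initially $M=E$, so at the end $\operatorname{vol}M\ge\vartheta^T-o(1)$.

With the final $P$, set $U'=U(2P-I)$. It gives the same answers and has the same conditional distribution as $U$. The resolvent identity yields
$$(I-\vartheta U)^{-1}E=RE+\vartheta(I-\vartheta U)^{-1}UM,$$
$$(I-\vartheta U')^{-1}E=RE-\vartheta(I-\vartheta U')^{-1}UM .$$
Since $Q(U)=-\vartheta^{-1}I+(\vartheta^{-1}-\vartheta)(I-\vartheta U)^{-1}$,
$$(Q(U)-Q(U'))E=(1-\vartheta^2)\big[(I-\vartheta U)^{-1}+(I-\vartheta U')^{-1}\big]UM .$$
The symmetric part of the bracket is at least $2I/(1+\vartheta)$, so its singular values are at least $2/(1+\vartheta)$. The volume is therefore at least $2^q(1-\vartheta)^q(\vartheta^T-o(1))$. ∎

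For the rest of this subsection assume (4.1) and (4.2), and put
$$r=\lceil L\log\kappa/\pi^2\rceil,\qquad q=pr,\qquad\sigma=\frac1{\gamma L},\qquad\vartheta=(1-\sigma)\theta .$$
Then $q\le\sigma^{-O(1)}=\kappa^{o(1)}$ and $1-\theta\ge\sigma$. Since $\log(1/\theta)\ge2/\sqrt\gamma$, we also have $\log(1/\vartheta)=(1+o(1))\log(1/\theta)$.

**Lemma 4.7.** *For large $\kappa$ and every $N\ge q$, there are a matrix $\widehat S$ and symmetric matrices $S(U)$, indexed by orthogonal $U\in\mathbb R^{N\times N}$, with the following properties.*

(a) *Each pair $S(U),\widehat S$ satisfies Assumption 4.1. A product with $S(U)$ can be formed from one product with $U$ and one with $U^T$.*

(b) *There is a matrix $Z=Z(U)$ with $q$ columns, top block $I_q$ and $\|Z\|\le2$, such that*
$$S(U)Z=Z\big(\operatorname{diag}(\mu_1,\dots,\mu_r)\otimes I_p\big).$$
*The $\mu_j$ form a geometric progression, independent of $U$, with $\log(\mu_r/\mu_1)=(1-o(1))\log\kappa$. On the orthogonal complement of the range of $Z$, the eigenvalues of $S(U)$ are at least $\sigma^{O(1)}$.*

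(c) *There are a matrix $E_2$ with $\|E_2\|\le2$ and a diagonal matrix $\Delta$ with entries in $[\theta^2/(2\kappa),1]$, both independent of $U$, such that*
$$E_2^TZ=(Q(U)+\vartheta I)E\Delta .$$

*Proof.* **Step 1: an interpolation identity.** Put $\tau=\sigma^3$. Let $1/\lambda_1,\dots,1/\lambda_r$ be the Chebyshev extreme points of the interval $[\sqrt\gamma,\ \sqrt\gamma(1+r^2/\tau^2)]$. Write $\lambda_-=\min\lambda_i\ge\sigma^{O(1)}$. Let the $\mu_j$ be the geometric progression from $\sqrt\gamma/\kappa$ to $\tau^2\lambda_-$. Define weights $w_i$ by
$$\sum_{i=1}^r\frac{w_i\lambda_i}{\lambda_i-\mu}=1-\prod_{i=1}^r\frac{\mu_i-\mu}{\lambda_i-\mu}. \tag{4.8}$$

Comparing residues gives $w_i=\ell_i(0)\prod_j(1-\mu_j/\lambda_i)$, where the $\ell_i$ are the Lagrange polynomials for the nodes $1/\lambda_i$. The numbers $\ell_i(0)$ alternate in sign. Hence $\sum|\ell_i(0)|$ is the modulus at $0$ of the Chebyshev polynomial of degree $r-1$ for this interval. Using also (4.8) at $\mu=0$, we obtain
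$$1-\tau^2\le\sum_iw_i\le\sum_i|w_i|\le\cosh(2\tau). \tag{4.9}$$

Let $D=\operatorname{diag}(\lambda_i)$, and define $e,f\in\mathbb R^r$ by $e_i=(\vartheta|w_i|\lambda_i)^{1/2}$ and $f_i=\operatorname{sign}(w_i)e_i$. For every $j$, (4.8) and (4.9) give
$$e^T(D-\mu_jI)^{-1}f=\vartheta,\qquad \zeta_j:=e^T(D-\mu_jI)^{-1}e=f^T(D-\mu_jI)^{-1}f\in[\vartheta,\theta]. \tag{4.10}$$
The first quantity does not depend on $j$. This is why the same matrix $Q(U)$ will appear at all $r$ eigenvalues.

**Step 2: the matrices.** Put
$$\alpha=\frac\theta\kappa,\qquad\Delta_j=\frac{\alpha\zeta_j}{1-\zeta_j^2},\qquad\Delta=\operatorname{diag}(\Delta_j)\otimes I_p,\qquad H=\frac{U-\vartheta I}{1-\vartheta^2}.$$
Define
$$S_0=\begin{bmatrix}\operatorname{diag}(\mu_j+\alpha\Delta_j)\otimes I_p&0\\0&D\otimes I_N\end{bmatrix},\qquad E_1=\begin{bmatrix}\alpha E^T\\e\otimes I_N\end{bmatrix},\qquad E_2=\begin{bmatrix}0\\f\otimes I_N\end{bmatrix},$$
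$$S(U)=S_0-E_2HE_1^T-E_1H^TE_2^T,\qquad\widehat S=\gamma^{-1/2}S_0 .$$
The statement about products and the bounds on $E_2$ and $\Delta$ follow from these definitions. The spectrum of $S_0$ lies in $[\sqrt\gamma/\kappa,\ 1/\sqrt\gamma]$.

**Step 3: spectral equivalence.** Let $g$ be the unit vector in the direction of $D^{-1/2}e$. We have
$$\|D^{-1/2}e\|^2=\vartheta\sum|w_i|,\qquad\|D^{-1/2}(e-f)\|^2=2\vartheta\sum(|w_i|-w_i).$$
By (4.9) and $\alpha\sqrt\kappa\le\tau\sqrt\vartheta$, both $S_0^{-1/2}E_1$ and $S_0^{-1/2}E_2$ lie within $O(\tau\sqrt\vartheta)$ of $\sqrt\vartheta\,[0;\ g\otimes I_N]$. Since $\|H\|\le1/\sigma$, the matrix $S_0^{-1/2}S(U)S_0^{-1/2}$ lies within $O(\theta\sigma^2)$ of
$$I_q\oplus\big(I-\vartheta\,gg^T\otimes(H+H^T)\big).$$

The eigenvalues of this last matrix are $1$ and $|1-\vartheta z|^2/(1-\vartheta^2)$, where $z$ ranges over the eigenvalues of $U$. They lie in $\big[\frac{1-\vartheta}{1+\vartheta},\frac{1+\vartheta}{1-\vartheta}\big]$. That interval is contained in
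$$\Big[\frac{1-\theta}{1+\theta},\frac{1+\theta}{1-\theta}\Big]=[\gamma^{-1/2},\gamma^{1/2}]$$
with a margin of at least $\theta\sigma/2$ at each end. Since $\sigma\to0$,
$$\gamma^{-1/2}S_0\preceq S(U)\preceq\gamma^{1/2}S_0 . \tag{4.11}$$
This proves (a).

**Step 4: eigenvectors.** Write $Q=Q(U)$, and note that $H^{-1}=Q^T+\vartheta I$. Let $x\in\mathbb R^q$ be a coordinate vector in the $j$th block of size $p$. Put
$$y_1=\frac{\alpha}{1-\zeta_j^2}\,QEx,\qquad y_2=\Delta_jEx,\qquad z=\begin{bmatrix}x\\(D-\mu_jI)^{-1}f\otimes y_1+(D-\mu_jI)^{-1}e\otimes y_2\end{bmatrix}.$$
By (4.10),
$$E_1^Tz=\alpha Ex+\vartheta y_1+\zeta_jy_2=H^{-1}y_1,\qquad E_2^Tz=\zeta_jy_1+\vartheta y_2=H^{-T}y_2 .$$
Also $(S_0-\mu_jI)z=E_2y_1+E_1y_2$. These three identities give $S(U)z=\mu_jz$.

Take these vectors as the columns of $Z$. The formula for $E_2^Tz$ is (c). The lower block of $Z$ has norm at most $\alpha\sigma^{-O(1)}\le1$, so $\|Z\|\le2$. By (4.11), at most $q$ eigenvalues of $S(U)$ lie below $\lambda_-/\sqrt\gamma$, and we have found $q$ of them. This proves (b). ∎

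*Proof of the lower bound in Theorem 4.2.* Use the matrices of Lemma 4.7, the prescribed $B$, and
$$C=\big[\,r^{-1/2}(1,\dots,1)\otimes I_p,\ \ 0\,\big].$$

Suppose that an algorithm succeeds with $T$ products. Fix its random seed so that it succeeds with probability at least $2/3$ for Haar distributed $U$. It then succeeds on both matrices $U,U'$ of Lemma 4.6 with probability at least $1/3$, and it returns the same output on both. For large $N$ there is therefore a pair $U,U'$ whose Riccati solutions $X,X'$ satisfy
$$\|X-X'\|\le2\varepsilon,\qquad\operatorname{vol}\big((Q-Q')E\big)\ge(1-\vartheta)^q\vartheta^T, \tag{4.12}$$
where $Q=Q(U)$ and $Q'=Q(U')$.

Write $Z=Z(U)$. Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto the complements of the ranges of $Z(U)$ and $Z(U')$. Define
$$\Gamma=E_2^T-(Q'+\vartheta I)E\Delta\,[I_q,\ 0],\qquad M=\Gamma(I-\Pi)XZ .$$
By Lemma 4.7(c),
$$\|\Gamma\|\le4,\qquad\Gamma=\Gamma\Pi',\qquad\Gamma Z=(Q-Q')E\Delta .$$
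We estimate $\operatorname{vol}M$ from both sides.

**Upper estimate.** Apply (4.5) to the restriction of $S(U)$ to the range of $\Pi$. Since $\Pi X\Pi\preceq\Pi W\Pi$, the matrix $\Pi X\Pi$ has at most
$$q'=O\big(pL\log(1/\sigma)\big)$$
eigenvalues above $\varepsilon^2/\kappa$. By (4.2), $q'=o(q)$. Hence $\Pi X=(\Pi X^{1/2})X^{1/2}$ lies within $\varepsilon$ of a matrix of rank at most $q'$. The same holds for $\Pi'X'$. Since $\Gamma=\Gamma\Pi'$,
$$M=\Gamma\big(X-X'+\Pi'X'-\Pi X\big)Z .$$
Thus $M$ lies within $32\varepsilon$ of a matrix of rank at most $2q'$. As $\|M\|\le4\kappa$,
$$\operatorname{vol}M\le(4\kappa)^{2q'}(32\varepsilon)^{q-2q'}=\exp\big(-(1-o(1))\,qL\big). \tag{4.13}$$

**Lower estimate.** We have
$$M=(Q-Q')E\,\Delta\,(Z^TZ)^{-1}Z^TXZ,\qquad Z^TXZ\succeq\frac{Z^TWZ}{1+\kappa^2}.$$
Multiplying $S(U)W+WS(U)=C^TC$ by $Z^T$ and $Z$ shows that
$$Z^TWZ=\Big[\frac1{r(\mu_i+\mu_j)}\Big]_{i,j=1}^r\otimes I_p .$$

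Let $h=\log(\mu_2/\mu_1)=(1+o(1))(\log\kappa)/r$. Cauchy's determinant formula and $\mu_j\le1$ give
$$\log\det\Big[\frac{2}{\mu_i+\mu_j}\Big]\ge2\sum_{i<j}\log\tanh\frac{(j-i)h}2\ge\frac{2r}h\int_0^\infty\log\tanh\frac t2\,dt=-\frac{\pi^2r}{2h}.$$
By the choice of $r$, the right-hand side is $-(\frac12+o(1))\,rL$.

The remaining factors in $\operatorname{vol}M$ are $\det\Delta$, $\det(Z^TZ)^{-1}$, $(1+\kappa^2)^{-q}$, $(2r)^{-q}$ and the factor $(1-\vartheta)^q$ from (4.12). Their product is at least $(\theta/\kappa)^{O(q)}=e^{-o(qL)}$ by (4.1). Therefore
$$\operatorname{vol}M\ge\vartheta^T\exp\big(-(\tfrac12+o(1))\,qL\big). \tag{4.14}$$

Comparing (4.13) and (4.14) gives
$$T\log\frac1\vartheta\ge\big(\tfrac12-o(1)\big)qL=(1-o(1))\frac{p\,L^2\log\kappa}{2\pi^2}.$$
Hence $T\ge(1-o(1))\Phi$. ∎

### 4.4. Rounded coefficient matrices

Define $T_u$ in the same way as $T(\kappa,\gamma,\varepsilon)$, but give the algorithm, in place of $\widehat S$, a symmetric matrix $\widetilde S$ with $\|S-\widetilde S\|\le u$.

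**Corollary 4.8.** *Fix $m,p$ and let $\kappa\to\infty$.*

(a) *If $\kappa u\to0$, $\log(1/u)=o(L)$ and $\log L=o(\log\kappa)$, then*
$$\frac{1-o(1)}{\log(1/u)}\le\frac{2\pi^2\,T_u}{p\,L^2\log\kappa}\le\frac{1+o(1)}{\log(1/(\kappa u))}.$$

(b) *If in addition $\log\kappa=o(\log(1/u))$, then Framework 2.1 attains the lower bound in (a) up to a factor $1+o(1)$. Consequently, no algorithm in this model can always meet the bound (3.1) multiplied by a fixed constant less than one.*

(c) *If instead $\kappa u\ge1$ and $\log\kappa=o(L)$, then $T_u=O(\sqrt{\kappa u}\,L^2\log\kappa)$.*

*Proof.* We have $S\preceq\widetilde S+uI\preceq(1+2\kappa u)S$. The upper bounds in (a) and (c) follow from Theorem 4.2 with $\gamma=1+2\kappa u$ and $\widehat S=(\widetilde S+uI)/\gamma$. Conversely, Assumption 4.1 with $\gamma=1+u$ implies $\|S-\widehat S\|\le u$. This gives the lower bound in (a).

For (b), carry out both low precision operations with $\widetilde S$, so that $\delta=2u$. Start from the solution of the CARE with $\widetilde S$. By Lemma 4.3(b), we may take $e_0=8\kappa^4u$, $\rho=8\kappa^3u$ and $\beta=1/2$. The hypotheses of Theorem 3.2 then hold for large $\kappa$, and the denominator in (3.1) is $(1-o(1))\log(1/u)$. Finally, $X\preceq W$ and (4.5) give
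$$\log\det(I+X/\varepsilon)\le p\sum_{k\ge0}\log\Big(1+\frac{2\kappa}{\varepsilon}e^{-\pi^2k/\log(4\kappa)}\Big)=(1+o(1))\frac{p\,L^2\log\kappa}{2\pi^2}.\qquad∎$$

## 5. Conclusions

For CAREs with a symmetric negative definite matrix and fixed $m,p$, we have determined the asymptotically optimal number of accurate products in the range (4.1)–(4.2). It factors as
$$\frac12\cdot\frac{p\,L\log\kappa}{\pi^2}\cdot\frac{L}{\log(1/\theta)}.$$
The middle factor is the Zolotarev bound on the numerical rank, and the last is the cost of one PCG solve. The factor $1/2$ is the gain from relaxing the inner tolerances. In the worst case, no further gain is possible at leading order, and the quadratic term of the CARE adds nothing to the leading cost. For general CAREs, Framework 2.1 satisfies a corresponding log-determinant bound under the local hypotheses of Theorem 3.2.

The results count accurate products and do not predict running times. In particular, the upper bound in Theorem 4.2 treats solves with $\widehat S$ as exact and uncharged, and we report no numerical experiments. Natural next questions are the sharp constant for rounded data when $\log\kappa$ and $\log(1/u)$ are comparable, and the cost of computing only the feedback $B^TX$.

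## References

1. B. Beckermann and A. Townsend, *On the singular values of matrices with displacement structure*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1227–1248.
2. P. Benner, Z. Bujanović, P. Kürschner and J. Saak, *RADI: a low-rank ADI-type algorithm for large scale algebraic Riccati equations*, Numer. Math., 138 (2018), pp. 301–330.
3. P. Benner, E. Dufrechou, P. Ezzatti, A. Remón and J. Saak, *A GPU-aware mixed-precision solver for low-rank algebraic Riccati equations*, Concurr. Comput. Pract. Exp., 31 (2019), e4462.
4. P. Benner, M. Heinkenschloss, J. Saak and H. K. Weichelt, *An inexact low-rank Newton–ADI method for large-scale algebraic Riccati equations*, Appl. Numer. Math., 108 (2016), pp. 125–142.
5. P. Benner, R.-C. Li and N. Truhar, *On the ADI method for Sylvester equations*, J. Comput. Appl. Math., 233 (2009), pp. 1035–1045.
6. P. Benner and X. Liu, *Mixed-precision iterative refinement for low-rank Lyapunov equations*, arXiv:2510.02126.
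7. P. Amestoy et al., *Mixed precision low-rank approximations and their application to block low-rank LU factorization*, IMA J. Numer. Anal., 43 (2023), pp. 2198–2227.
8. M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of Ax = b*, arXiv:2602.04842.
9. P. Kürschner and M. A. Freitag, *Inexact methods for the low rank solution to large scale Lyapunov equations*, arXiv:1809.06903.
10. A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.
11. T. Penzl, *A cyclic low-rank Smith method for large sparse Lyapunov equations*, SIAM J. Sci. Comput., 21 (2000), pp. 1401–1418.
12. J. Schulze and J. Saak, *Towards a mixed-precision ADI method for Lyapunov equations*, arXiv:2508.00722.
13. M. Simchowitz, A. El Alaoui and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, Proc. STOC, 2018.
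14. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995 (for Harnack's inequality and the two-constants theorem in Lemma 4.5).
15. V. Simoncini, *Analysis of the rational Krylov subspace projection method for large-scale algebraic Riccati equations*, arXiv:1602.00649.
16. V. Simoncini and V. Druskin, *Convergence analysis of projection methods for the numerical solution of large Lyapunov equations*, SIAM J. Numer. Anal., 47 (2009), pp. 828–843.
17. J. Zhang and Y. Zhou, *Newton-based mixed precision iterative refinement for large-scale sparse continuous-time algebraic Riccati equations*, arXiv:2607.14742.
18. Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, *Improved algorithms for linear stochastic bandits*, Advances in Neural Information Processing Systems 24, 2011.
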